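\documentclass[10pt,twocolumn,twoside]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb,amsfonts}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}

\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{A Short Proof of Asymptotic Periodicity for Non-Critical Trajectories of Dynamic Financial Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Equity values in a network with cross-holdings and failure costs can oscillate forever. For a discrete-time model whose nonnegative cross-holding matrix has column sums below one, Stella, Bauso, Blanchini and Colaneri showed that a trajectory which keeps a positive distance from the failure thresholds converges to an equilibrium or to a periodic trajectory. We give a self-contained proof of this theorem in a few lines. The pigeonhole principle supplies two nearby states, an explicit formula then gives the limit, and one cancellation shows that the limit is periodic. No accumulation point, refined partition or fixed point theorem is used. The proof only requires the values that lie below their thresholds to be bounded away from them. For positive failure costs, we show that this weaker condition is also necessary.
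\end{abstract}

\begin{IEEEkeywords}
Financial network; Financial contagion; Periodic solutions; Piecewise contractions.
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{W}{hen} a bank or a firm fails, its shareholders bear part of the loss and may fail in turn. If organizations can also recover, failures and recoveries may circulate through the network indefinitely. It is therefore natural to ask which long-run behaviors are possible.

Stella, Bauso, Blanchini and Colaneri address this question in \cite{Stella_2025}. They rule out period $2$ and exhibit a solution of period $8$. Their general result on long-run behavior, \cite[Theorem~8]{Stella_2025}, concerns \emph{non-critical} trajectories, i.e., those that keep a positive distance from the failure thresholds. It states that each of them converges to an equilibrium or to a periodic trajectory. This is the theorem whose proof we simplify.

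\textit{Related Works}. Network models of default go back to Eisenberg and Noe \cite{Eisenberg_2001}, and Elliott \emph{et al.} \cite{Elliott_2014} combine cross-holdings with discontinuous failure costs. The dynamical model studied here is due to Stella \emph{et al.} \cite{Stella_2023}. The convergence proof in \cite{Stella_2025} extracts an accumulation point, starts a second trajectory there, and shows that the two trajectories share their signs and approach each other. It then uses approximate returns of the second trajectory and a lifted system to argue that this trajectory is periodic.

The model is a piecewise contraction. For such maps, Catsigeras \emph{et al.} \cite[Theorem~3.1]{Catsigeras_2011} prove that an attractor disjoint from the discontinuities is a finite union of periodic orbits. Versions of this result are also proved by Jain and Liverani \cite[Theorem~2.8]{Jain_2024} and by Gaiv\~ao and Pires \cite[Lemmas~3.4--3.6]{Gaivao_2024}, who refine the partition into continuity pieces until cells map into cells and then apply Banach's fixed point theorem. These results constrain the whole attractor rather than one trajectory. For interval maps, Calder\'on \emph{et al.} \cite{Calderon_2019} give a criterion for individual orbits. Coutinho \emph{et al.} \cite{Coutinho_2005} discuss \emph{ghost orbits} of threshold networks, which attract trajectories without being trajectories themselves.

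The closest earlier argument, and the shortest route to the theorem that we know in the literature, is due to Edelstein \cite{Edelstein_1962}; see also the short proofs of Bryant \emph{et al.} \cite{Bryant_1972}. Edelstein shows that, if a self-map of a metric space strictly decreases all positive distances below some $\epsilon$, then every accumulation point of an orbit is periodic. To use this here, one restricts the map to the closure of the trajectory, extracts a convergent subsequence, proves by contradiction that its limit is periodic, and finally passes from the subsequence to the whole trajectory. We borrow from Edelstein the idea of comparing a trajectory with its own time shift after a near return. Our other ingredient is classical too: formula \eqref{eq:y} below is the Newton correction used in shooting methods for periodic steady states \cite{Aprille_1972}, which is exact for affine maps.

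\textit{Contribution}. First, we combine these two ideas into a proof in which the limit is written down explicitly. Its existence, its periodicity and the convergence of the whole trajectory are all read off one formula, so the subsequence, the contradiction and the final passage in the route above all disappear. The saving comes from the fact that all pieces of the map have the same linear part, and we claim no new proof for general piecewise contractions. Second, we observe that the proof needs a gap only on the failure side of the thresholds. When the failure costs are positive, this one-sided condition is necessary as well as sufficient.

After the notation, Section~\ref{sec:problem} recalls the model and Section~\ref{sec:preliminary} proves two elementary facts. Section~\ref{sec:periodic} contains the convergence theorem and Section~\ref{sec:necessity} its converse. Section~\ref{sec:conc} closes the paper. No proof relies on a result from the references.

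\medskip
\noindent\textbf{Notation}. We write $I_n$ for the $n\times n$ identity matrix and $\one_n$ for the all-ones vector. Inequalities between vectors or matrices hold entry by entry. The symbol $\|\cdot\|$ stands for the norm $\|x\|=\sum_i|x_i|$ and for the induced matrix norm, which is the largest absolute column sum. For $x\in\mathbb R^n$, the vector $\phi(x)\in\{0,1\}^n$ has $i$th entry $1$ exactly when $x_i<0$.

\section{Problem Formulation}\label{sec:problem}
In the model of \cite{Stella_2023,Stella_2025}, the equity values $V(t)\in\mathbb R^n$ of $n$ organizations obey
\[
V(t+1)=CV(t)+Dp-B\phi(V(t)-\underline V),
\]
for $t=0,1,2,\dots$ Here $C\ge0$ is the cross-holding matrix and satisfies $\one_n^\top C<\one_n^\top$. The vector $Dp$ is the value of the primitive assets held, $\underline V$ lists the failure thresholds, and $B={\rm diag}(\beta)$ lists the failure costs $\beta_i>0$. With $x:=V-\underline V$ and $r:=(C-I_n)\underline V+Dp$, the model reads
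\begin{equation}\label{eq:model}
x(t+1)=F(x(t)),\quad F(x):=Cx+r-B\phi(x).
\end{equation}
The only property of $C$ that we use is
\[
q:=\|C\|<1 .
\]
In particular, we do not need $C$ to be nonsingular or to have zero diagonal, as is assumed in \cite{Stella_2025}.

\medskip
\begin{definition}
A trajectory $y(t)$ of \eqref{eq:model} is \emph{periodic} if $y(t+h)=y(t)$ for some integer $h\ge1$ and all $t\ge 0$. Equilibria are the case $h=1$. A trajectory $x(t)$ \emph{converges} to $y(t)$ if $x(t)-y(t)\to0$.
\end{definition}

\medskip
\begin{definition}[\cite{Stella_2025}]
A trajectory $x(t)$ is \emph{non-critical} if there is $\rho>0$ with $|x_i(t)|\ge\rho$ for all $i$ and $t$.
\end{definition}

\medskip
For $\rho>0$, we introduce the closed set
\[
\mathcal G_\rho:=\big((-\infty,-\rho]\cup[0,\infty)\big)^n .
\]
Every non-critical trajectory satisfies the \emph{gap condition}
\begin{equation}\label{eq:gap}
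\exists\,\rho>0:\quad x(t)\in\mathcal G_\rho\ \text{ for all } t\ge0 .
\end{equation}
This condition is weaker than non-criticality, since it allows a healthy organization to approach or touch its threshold.

\section{Preliminary Results}\label{sec:preliminary}
We first note that nearby points of $\mathcal G_\rho$ pay the same failure costs.

\medskip
\begin{lemma}\label{lem:local}
If $u,v\in\mathcal G_\rho$ and $\|u-v\|<\rho$, then
\[
F(u)-F(v)=C(u-v).
\]
In particular, the restriction of $F$ to $\mathcal G_\rho$ is continuous. \hfill$\square$
\end{lemma}

\textit{Proof}. If $\phi(u)\ne\phi(v)$, then for some $i$ one of $u_i,v_i$ is at least $0$ and the other is at most $-\rho$, so $\|u-v\|\ge\rho$. Hence $\phi(u)=\phi(v)$, and the claim follows from \eqref{eq:model}. \hfill$\blacksquare$

\medskip
Next, every trajectory has a near return.

\medskip
\begin{lemma}\label{lem:return}
For every trajectory of \eqref{eq:model} and every $\rho>0$, there are integers $s\ge0$ and $h\ge1$ with $\|x(s+h)-x(s)\|<\rho$. \hfill$\square$
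\end{lemma}

\textit{Proof}. Since $\|F(x)\|\le q\|x\|+\|r\|+\|\beta\|$, induction gives
\begin{equation}\label{eq:R}
\|x(t)\|\le R:=\max\Big\{\|x(0)\|,\ \frac{\|r\|+\|\beta\|}{1-q}\Big\}.
\end{equation}
Finitely many sets of diameter less than $\rho$ cover this ball, and one of them is visited twice. \hfill$\blacksquare$

\section{Periodic Solutions}\label{sec:periodic}
We can now prove the main result, which contains \cite[Theorem~8]{Stella_2025}.

\medskip
\begin{theorem}\label{th:main}
Every trajectory of system \eqref{eq:model} that satisfies the gap condition \eqref{eq:gap}, and in particular every non-critical trajectory, converges to an equilibrium or to a periodic trajectory of \eqref{eq:model}. \hfill$\square$
\end{theorem}

\textit{Proof}. Take $\rho$ from \eqref{eq:gap} and $s,h$ from Lemma~\ref{lem:return}, and let $z(t):=x(t+h)-x(t)$. Whenever $\|z(t)\|<\rho$, Lemma~\ref{lem:local} gives $z(t+1)=Cz(t)$, and so $\|z(t+1)\|<\rho$. As $\|z(s)\|<\rho$,
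\begin{equation}\label{eq:z}
z(t)=C^{t-s}z(s),\qquad t\ge s .
\end{equation}
Since $\|C^h\|<1$, we may define
\begin{equation}\label{eq:y}
y(t):=x(t)+(I_n-C^h)^{-1}z(t),\qquad t\ge s .
\end{equation}
By \eqref{eq:z}, we have $x(t)-y(t)\to0$ and
\[
y(t+h)-y(t)=z(t)+(I_n-C^h)^{-1}(C^h-I_n)z(t)=0 .
\]
Extend $y$ periodically to all $t\ge0$. It remains to check that $y$ solves \eqref{eq:model}. For fixed $t$, we have just shown that $x(t+kh)\to y(t)$ as $k\to\infty$. The set $\mathcal G_\rho$ is closed and the restriction of $F$ to it is continuous, so letting $k\to\infty$ in $x(t+1+kh)=F(x(t+kh))$ gives $y(t+1)=F(y(t))$. \hfill$\blacksquare$

\medskip
\textit{Remark}. The proof also bounds the rate, the transient and the period. Equations \eqref{eq:z}--\eqref{eq:y} give
\[
\|x(t)-y(t)\|\le\frac{\rho\,q^{\,t-s}}{1-q^h},\qquad t\ge s .
\]
Choose $s,h$ in Lemma~\ref{lem:return} with $s+h$ minimal. Then the open balls of radius $\rho/2$ centered at $x(0),\dots,x(s+h-1)$ are disjoint, and by \eqref{eq:R} they lie in a ball of radius $R+\rho/2$. Comparing volumes yields
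\[
s+h\le(1+2R/\rho)^n .
\]
The least period of $y$ divides $h$.

\medskip
Formula \eqref{eq:y} recovers a point of the limit from just the two states $x(s)$ and $x(s+h)$, as we now illustrate.

\medskip
\begin{example}
Take the system of \cite[Example~2]{Stella_2025}, where $n=4$, $Cx=0.8\,[x_4\ \,x_1\ \,x_2\ \,x_3]^\top$, $r=\one_4$ and $B=2I_4$. States of the form $[a\ \ b\ \ {-a}\ \ {-b}]^\top$ keep this form. Starting from $(a,b)=(0.7,-1.4)$, eight steps lead to
\[
(a,b)=(0.679501312,\ -1.373172224),
\]
and all entries of $x(0),\dots,x(7)$ have modulus at least $0.44$.

Let $s=0$ and $h=8$. The entries of $z(0)$ have modulus below $0.027$. As long as \eqref{eq:z} holds, each state therefore differs from the corresponding state of the first period by at most $0.027/(1-0.8^8)<0.04$ in every entry. The signs then repeat, so \eqref{eq:z} holds for one more step. By induction the trajectory is non-critical with $\rho=0.4$, and $\|z(0)\|<\rho$. Since $C^8=0.8^8I_4$, formula \eqref{eq:y} gives
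\[
y(0)=x(0)+\frac{x(8)-x(0)}{1-0.8^8},
\]
that is, $(a,b)\approx(0.6754,-1.3678)$. This is the point of period $8$ reported in \cite{Stella_2025}.
\end{example}

\section{Necessity of the Gap Condition}\label{sec:necessity}
The hypothesis of Theorem~\ref{th:main} cannot be weakened further. The following result is the only one that uses the positivity of the failure costs.

\medskip
\begin{theorem}\label{th:iff}
Let $\beta_i>0$ for all $i$. A trajectory of system \eqref{eq:model} converges to an equilibrium or to a periodic trajectory of \eqref{eq:model} if and only if it satisfies \eqref{eq:gap}. \hfill$\square$
\end{theorem}

\textit{Proof}. Sufficiency is Theorem~\ref{th:main}. For necessity, let $y$ be a periodic trajectory with $e(t):=x(t)-y(t)\to0$. By \eqref{eq:model},
\[
B\big(\phi(x(t))-\phi(y(t))\big)=Ce(t)-e(t+1)\to0 .
\]
The $i$th entry on the left is $0$ or $\pm\beta_i$, so $\phi(x(t))=\phi(y(t))$ for all large $t$. As $y$ takes finitely many values, it stays in $\mathcal G_{2\delta}$ for some $\delta>0$. Hence, for all large $t$, the inequality $x_i(t)<0$ implies $y_i(t)\le-2\delta$ and thus $x_i(t)\le-\delta$. The earlier states have only finitely many negative entries in total, so \eqref{eq:gap} holds for a small enough $\rho\le\delta$. \hfill$\blacksquare$

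\medskip
The last example shows how the two sides of a threshold differ.

\medskip
\begin{example}
Let $n=2$, $C_{12}=C_{21}=1/2$, $C_{11}=C_{22}=0$, $Dp=3\cdot\one_2$ and $\beta=\one_2$.

If $\underline V=6\cdot\one_2$, then $r=0$ and $x(t)=2^{-t}\one_2$ is a trajectory. It is not non-critical, but it satisfies \eqref{eq:gap}, and its limit $0$ is an equilibrium.

If $\underline V=4\cdot\one_2$, then $r=\one_2$ and $x(t)=-2^{-t}\one_2$ is a trajectory. It violates \eqref{eq:gap}, and its limit $0$ is not an equilibrium because $F(0)=\one_2$. This limit is a ghost fixed point in the sense of \cite{Coutinho_2005}.
\end{example}

\section{Conclusions}\label{sec:conc}
Along a non-critical trajectory of \eqref{eq:model}, one near return makes the difference $x(t+h)-x(t)$ evolve linearly from then on, and formula \eqref{eq:y} gives the periodic limit. The same proof covers every trajectory whose negative entries are bounded away from zero. With positive failure costs, these are exactly the trajectories that converge to an equilibrium or to a periodic trajectory of the system. We have not addressed how to verify the gap condition for all trajectories directly from $C$, $r$ and $\beta$.

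\end{document}
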